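\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MkC}{\textsc{Max-k-Cut}}
\newcommand{\MA}{\textsc{Max-Agree}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\rel}{rel}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{The Cost of Edge-Only Constraints and of Low Rank in the SDPs for \MkC{} and Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semidefinite relaxations of \MkC{} and of the \MA{} variant of correlation clustering have an $n\times n$ variable and one inequality for each pair of vertices. Memory can be saved by keeping the inequalities only on edges, as proposed by Shinde, Narayanan and Saunderson, or by restricting the rank. We determine how much each step can change the optimal value on weighted graphs. The worst-case ratio of the full relaxation to the edge-only one is exactly $8/9$ for \MA{}. For \MkC{} with fixed $k\geq 3$ it is an explicit constant, equal to $1-(1+\sqrt{k})^{-2}$ when $k\geq 6$. The same constants are the limiting worst-case fractions of the optimum that feasible solutions of rank $r$ attain, when $r\to\infty$ and $r=o(\log n)$. For fixed small $\epsilon$ and large $n$, rank $\Theta(\epsilon^{-2}\log n)$ is necessary and sufficient to guarantee a $1-\epsilon$ fraction. For \textsc{Max-Cut}, by contrast, rank $\Oh(1/\epsilon)$ is known to suffice.
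\end{abstract}

\section{Introduction}

The standard semidefinite programs (SDPs) for \MkC{}~\cite{FJ} and correlation clustering~\cite{CGW,Swamy} are expensive to store, because they have a matrix variable and quadratically many inequalities. Shinde, Narayanan and Saunderson~\cite{SNS} noticed that the rounding analyses use these inequalities only on the edges of the input graph $G=(V,E)$. They discarded the other inequalities and represented the variable by Gaussian samples. This nearly preserves the approximation ratios of~\cite{FJ,CGW} with $\Oh(n+|E|)$ memory, where $n=|V|$.

Their theorems concern the rounded partition, and it is natural to ask for two stronger conclusions. Is the value of the edge-only relaxation always close to that of the full one, so that it gives an equally good upper bound? And could the samples be replaced by an explicit feasible factorization $X=FF^T$ whose width depends only on the accuracy? For \textsc{Max-Cut} both answers are yes. We show that both are no for \MkC{} with $k\geq3$ and for \MA{}, and that one constant gives the exact worst-case loss in both questions.

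\subsection{\MkC{}}
In \MkC{}, the edges have weights $w_{ij}>0$, and we split $V$ into $k$ parts so as to maximize the weight of the edges between parts. Throughout, $k\geq3$ is fixed and $\delta=1/(k-1)$. With
\[
\val(X)=\frac{1}{1+\delta}\sum_{ij\in E}w_{ij}(1-X_{ij}),
\]
the relaxation of Frieze and Jerrum~\cite{FJ} is
\begin{equation}\label{prob:kcut}\tag{k-Cut-SDP}
\max_{X\succeq0}\ \val(X)\quad\text{subject to}\quad \diag(X)=\one,\quad X_{ij}\geq-\delta\ \text{ for all } i\neq j.
\end{equation}
Their rounding scheme has approximation ratio $\alpha_k=1-1/k+(2+o(1))k^{-2}\ln k$.

\subsection{Correlation clustering}
In \MA{}, the weighted edges are divided into sets $E^+$ and $E^-$. A clustering earns the weight of the edges of $E^+$ inside clusters and of the edges of $E^-$ between clusters. For this problem we put $\delta=0$ and
\[
\val(X)=\sum_{ij\in E^+}w_{ij}X_{ij}+\sum_{ij\in E^-}w_{ij}(1-X_{ij}).
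\]
The relaxation used in~\cite{CGW,Swamy} is
\begin{equation}\label{prob:ma}\tag{MA-SDP}
\max_{X\succeq0}\ \val(X)\quad\text{subject to}\quad \diag(X)=\one,\quad X_{ij}\geq0\ \text{ for all } i\neq j.
\end{equation}

\subsection{Contributions}
For either problem, let $\sdp(G)$ be the optimal value of the relaxation above. Let $\rel(G)\geq\sdp(G)$ be the optimal value when $X_{ij}\geq-\delta$ is imposed only for $ij\in E$, as in~\cite{SNS}. A subscript $r$ adds the requirement that $X$ have rank at most $r$. All instances are weighted and have at least one edge.

\textbf{The cost of dropping constraints.} For \MkC{}, define
\begin{equation}\label{eq:gamma}
\gamma_k=1-\frac1k\,\max_{\delta\leq t\leq1}\ \min_{p\in\{2,4,6\}}\ \Bigl(1-\frac{\delta}{t}\Bigr)\frac{1+\delta^{p-1}}{1+t^{p-1}}.
\end{equation}

\begin{prop}\label{prop:gap}
The infimum of $\sdp(G)/\rel(G)$ over all instances is $8/9$ for \MA{}, and $\gamma_k$ for \MkC{} with $k\geq3$. The values of $\gamma_k$ are
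\begin{equation}\label{eq:values}
\gamma_3\approx0.9036,\qquad\gamma_4\approx0.8986,\qquad\gamma_5=\frac{19}{21},\qquad\gamma_k=1-\frac{1}{(1+\sqrt k)^2}\quad(k\geq6).
\end{equation}
\end{prop}

Both $1-\gamma_k$ and $1-\alpha_k$ are asymptotic to $1/k$. So for large $k$, the gap between the two relaxations can be almost as large as the whole loss allowed by the rounding guarantee.

\textbf{The cost of low rank.} Let $\Gamma(n,r)$ be the infimum of $\sdp_r(G)/\sdp(G)$ over instances with at most $n$ vertices. For \textsc{Max-Cut} this quantity is $1-\Oh(1/r)$, uniformly in $n$~\cite{BOV,MMMO}. For our two problems it stalls at the constants of Proposition~\ref{prop:gap}.

\begin{prop}\label{prop:plateau}
Let $r=r(n)\to\infty$.
\begin{enumerate}
\item[(a)] For \MkC{} with fixed $k\geq3$, if $r\leq(k\ln n)/25$, then $\Gamma(n,r)\to\gamma_k$.
\item[(b)] For \MA{}, if $r=o(\log n)$, then $\Gamma(n,r)\to8/9$.
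\end{enumerate}
\end{prop}

\textbf{The rank needed for accuracy $\epsilon$.} We also determine, up to an absolute constant, the rank at which the loss falls to $\epsilon$.

\begin{prop}\label{prop:rank}
There are absolute constants $c,C>0$ with the following property. Fix $0<\epsilon\leq1/(500k)$ for \MkC{} with $k\geq3$, or $0<\epsilon\leq1/100$ for \MA{}.
\begin{enumerate}
\item[(a)] For all sufficiently large $n$, the least $r$ with $\Gamma(n,r)\geq1-\epsilon$ lies between $c\,\epsilon^{-2}\ln n$ and $C\epsilon^{-2}\ln n$.
\item[(b)] For all sufficiently large $\Delta$, the least $r$ such that $\rel_r(G)\geq(1-\epsilon)\rel(G)$ for every instance of maximum degree at most $\Delta$ lies between $c\,\epsilon^{-2}\ln\Delta$ and $C\epsilon^{-2}\ln\Delta$.
\end{enumerate}
The thresholds on $n$ and $\Delta$ may depend on $k$ and $\epsilon$.
\end{prop}

The upper bounds in Proposition~\ref{prop:rank} are a routine use of random projection, and our contribution is the lower bounds. A restriction $\epsilon=\Oh(1/k)$ is needed, since a rank independent of $n$ suffices once $\epsilon>1-\gamma_k$.

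\subsection{Literature review}
Low-rank factorization of SDPs was introduced by Burer and Monteiro~\cite{BM}. It is supported by the theorem of Barvinok~\cite{Barvinok} and Pataki~\cite{Pataki}, which gives an exact optimum of the edge-only relaxation of rank $\Oh(\sqrt{n+|E|})$. When the only constraint is $\diag(X)=\one$ and the cost is positive semidefinite, rank $r$ loses a fraction $\Oh(1/r)$ of the optimum~\cite{BOV}, and this holds even at second-order critical points~\cite{MMMO}.

The work closest to Propositions~\ref{prop:plateau} and~\ref{prop:rank} is that of Liu, Ma and Zhang~\cite{LMZ}. They extend~\cite{MMMO} to SDPs with interval constraints on the edges of a graph, including the relaxation of~\cite{SNS}. For $r>\Delta+1$ they bound the relative gap at every second-order KKT point by $(\Delta+1)/(r-\Delta-1)$, with refinements in terms of the active constraints. They also show that the rate $1/r$ is sharp. Proposition~\ref{prop:rank}(b) shows that no bound tending to zero with $r$ can hold uniformly over graphs, even at global optima, and it gives the correct dependence on $\Delta$ for global optima.

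Random projection~\cite{JL} is a standard route to approximate low-rank solutions of SDPs~\cite{SYZ,RS}. The lower bounds of Alon~\cite{Alon} and of Larsen and Nelson~\cite{LN} concern maps that preserve all distances in a given point set. They do not directly apply here, since our constraints are one-sided, the objective is an average, and a low-rank solution need not resemble the optimum.

\paragraph{\MkC{}.}
Hamming graphs and related set systems are classical test cases for cut relaxations~\cite{Karloff,AS}. Charikar~\cite{Charikar} used such graphs, together with entrywise polynomials in the spirit of Schoenberg~\cite{Schoenberg}, to study the vector colouring relaxations. We use both ideas for Proposition~\ref{prop:gap}. Random samples of geometric graphs were used to construct integrality gaps in~\cite{FS,FLS}. We tune the sample size so that the geometric solution satisfies the inequalities on non-edges too, and we compare it with all low-rank solutions. The analysis uses the cut-norm sampling estimates of~\cite{AVKK,RV}.

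\paragraph{Correlation clustering.}
The ratio $0.766$ of~\cite{CGW,Swamy} was recently raised to $0.7818$ by Garc\'ia-Soriano and Miyauchi~\cite{GM}. They also bound the integrality ratio of~\eqref{prob:ma} by $0.802$, using an instance in Gaussian space. These results compare the SDP with clusterings, whereas we compare it with $\rel$ and $\sdp_r$. Our instance for Proposition~\ref{prop:plateau}(b) is a quotient of a noise graph by a group, an idea of Khot and Vishnoi~\cite{KV}. Its analysis needs a Gaussian approximation for an arbitrary $r$-dimensional linear image of a Wishart matrix. Such approximations are known for the whole matrix~\cite{BDER,NZ} and for subsets of its entries~\cite{BBH}. Like~\cite{NZ}, we use Gaussian integration by parts.

\subsection{Outline}
Section~\ref{sec:tools} contains the tools common to both problems. Sections~\ref{sec:kcut} and~\ref{sec:ma} apply them to \MkC{} and \MA{}, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are in Appendix~\ref{app}.

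\paragraph{Notations.}
For vectors and matrices, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Euclidean (Frobenius) inner product and norm. The $i$th row of a matrix $F$, viewed as a column vector, is $F_i$. The total edge weight is $W$. The solutions $I$ and $(I+\one\one^T)/2$ show that $\sdp(G)\geq W/2$ for \MkC{} and \MA{} respectively. The constant in $\Oh(\eta)$ is always absolute.

\section{Entrywise Polynomials and Gaussian Point Sets}\label{sec:tools}

\paragraph{Constructing feasible solutions.}
Small violations are cheap to repair. If $Y\succeq0$ has unit diagonal and $\eta\in(0,1)$, then
\begin{equation}\label{eq:mix}
Y^{(\eta)}=(1-\eta)Y+\eta\one\one^T
\end{equation}
is positive semidefinite with unit diagonal. Its rank is larger by at most one, each entry moves by at most $2\eta$, and every entry that was at least $-\delta-\eta$ becomes at least $-\delta$.

To repair large violations we apply a polynomial to each entry. Call a polynomial $f$ \emph{$\gamma$-admissible} if it has nonnegative coefficients, $f(1)=1$, $f\geq-\delta$ on $[-1,1]$, and $1-f(x)\geq\gamma(1-x)$ on $[-\delta,1]$. For \MA{} we also require $f(x)\geq\gamma x$ on $[0,1]$.

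\begin{lemma}\label{lem:poly}
If $f$ is $\gamma$-admissible, then $\sdp(G)\geq\gamma\rel(G)$ for all $G$. Moreover, for each $\epsilon>0$ there is $r_0=r_0(f,\epsilon)$ such that $\sdp_{r_0}(G)\geq(\gamma-\epsilon)\rel(G)$ for all $G$.
\end{lemma}

\begin{lemma}\label{lem:JL}
There is an absolute constant $C_1$ such that the following holds for $\epsilon\in(0,1)$. If $G$ has maximum degree at most $\Delta$ and $r\geq C_1\epsilon^{-2}\ln(2\Delta/\epsilon)$, then $\rel_r(G)\geq(1-\epsilon)\rel(G)$. If $r\geq C_1\epsilon^{-2}\ln(2n/\epsilon)$, then $\Gamma(n,r)\geq1-\epsilon$.
\end{lemma}

\paragraph{Bounding all feasible solutions.}
Let $x$ be uniform on $\{-1,1\}^D$ or standard Gaussian in $\R^D$, and let $y$ be a $\rho$-correlated copy of $x$. If $F$ takes values in a Euclidean unit ball, then
\begin{equation}\label{eq:noise}
\Ex\ip{F(x)}{F(y)}=\sum_{p\geq0}a_p\rho^p,\qquad a_p\geq0,\qquad\sum_pa_p\leq1,
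\end{equation}
where $a_p$ is the squared $L^2$ norm of the degree-$p$ Fourier or Hermite component of $F$~\cite{OD}. If all values of $F$ have pairwise inner products at least $-\delta$, then this series is at least $-\delta$ at every $\rho=-t$. Such an inequality limits the objective even when no edge has correlation $-t$.

\paragraph{Bounding only the low-rank solutions.}
For the rank bounds we need instances in which the inequality at $-t$ binds low-rank solutions and spares the optimum. We sample just enough Gaussian points for pairs with correlation $\pm s$ to be common, and remove the few points that have a noticeably more negative partner. The projection of this sample to a subspace of low dimension still has many pairs with correlation $-t$. The linear part of a rank-$r$ solution depends on only one such projection. The next lemma makes this precise.

\begin{lemma}\label{lem:sample}
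Fix $s,t,\eta\in(0,1)$ and $\rho\in\{-s,s\}$. For all sufficiently large $n$ there exist a set $V$ with $(1-\eta)n\leq|V|\leq n$, unit vectors $(v_i)_{i\in V}$, symmetric weights $\omega_{ij}\geq0$ with $\omega_{ii}=0$, and positive semidefinite matrices $Q_0=n^{-2}\one\one^T,Q_1,\dots,Q_J\in\R^{V\times V}$ with the properties below. Here $F,F'\in\R^{V\times r}$ are any matrices whose rows have norm at most $1$, sums over $i,j$ run over ordered pairs, and
\[
a_p(F)=\Tr(F^TQ_pF),\qquad b_p=\Tr(F^TQ_pF').
\]
\begin{enumerate}
\item[(a)] We have $\ip{v_i}{v_j}\geq-s-\eta$ for all $i,j$, and $|\ip{v_i}{v_j}-\rho|\leq\eta$ whenever $\omega_{ij}>0$. Also $\|\frac1n\sum_iv_i\|\leq\eta$ and $|\sum_{i,j}\omega_{ij}-1|\leq\eta$.
\item[(b)] For every $r$, we have $\sum_pa_p(F)\leq1+\eta$ and $\bigl|\sum_{i,j}\omega_{ij}\ip{F_i}{F'_j}-\sum_p\rho^pb_p\bigr|\leq\eta$.
\item[(c)] Suppose that $(1-t^2)^{-r}\leq n^{1/4}$, and that $\ip{F_i}{F'_j}\geq-\delta$ for all $i\neq j$, where $\delta\in[0,1]$. Then
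\begin{equation}\label{eq:test1}
b_0-tb_1+t^2\geq-\delta-\eta.
\end{equation}
If also $F'=F$, then the numbers $a_p=a_p(F)$ satisfy
\begin{equation}\label{eq:test2}
a_0-ta_1+\sum_{p\geq2\text{ even}}t^pa_p\geq-\delta-\eta.
\end{equation}
\end{enumerate}
\end{lemma}

By the Cauchy--Schwarz inequality, (b) also gives $\sum_p|b_p|\leq1+\eta$.

\section{Application to~\eqref{prob:kcut}}\label{sec:kcut}

\paragraph{The constant $\gamma_k$.}
The best admissible polynomial is the solution of a linear program. The next lemma gives matching primal and dual solutions.

\begin{lemma}\label{lem:gamma}
The constants~\eqref{eq:gamma} have the values~\eqref{eq:values}. For each $k\geq3$ the following hold.
\begin{enumerate}
\item[(a)] There is a $\gamma_k$-admissible polynomial of degree at most $6$.
\item[(b)] There is $t_k\in(\delta,1)$ with $-k\ln(1-t_k^2)\leq25/4$ that has the following property. If $\eta\geq0$, and $a_p\geq0$ satisfy $\sum_pa_p\leq1+\eta$ and~\eqref{eq:test2} with $t=t_k$, then
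\[
\frac{1}{1+\delta}\Bigl(1-\sum_p(-\delta)^pa_p\Bigr)\leq\gamma_k+2\eta.
\]
\end{enumerate}
\end{lemma}

\paragraph{Instances that approach $\gamma_k$.}
We join pairs of points with correlation $-\delta$. On the hypercube this separates $\sdp$ from $\rel$. On the point set of Lemma~\ref{lem:sample} it separates $\sdp_r$ from $\sdp$.

\begin{lemma}\label{lem:kcube}
For every $\epsilon>0$ there is a \MkC{} instance with $\sdp(G)\leq(\gamma_k+\epsilon)\rel(G)$.
\end{lemma}

\begin{lemma}\label{lem:kplateau}
For \MkC{}, every $\epsilon>0$ and all sufficiently large $n$, we have $\Gamma(n,r)\leq\gamma_k+\epsilon$ whenever $r\leq(k\ln n)/25$.
\end{lemma}

\paragraph{Instances that need rank $\Omega(\epsilon^{-2}\log n)$.}
For small $\epsilon$ we take $s$ of order $\epsilon$, so that the point set has dimension of order $\epsilon^{-2}\log n$. Its inner products then stay far above $-\delta$. To make the constraints active, we use two copies of the point set and choose weights that push the copies apart.

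\begin{lemma}\label{lem:krank}
For \MkC{}, every $0<\epsilon\leq1/(500k)$ and all sufficiently large $n$, we have $\Gamma(n,r)<1-\epsilon$ whenever $r\leq\ln n/(2000\epsilon^2)$.
\end{lemma}

\section{Application to~\eqref{prob:ma}}\label{sec:ma}

In the rank lower bounds we allow loops, and pairs that carry edges of both signs. Deleting the loops and cancelling opposite weights subtracts the same nonnegative constant from the value of every feasible solution. A ratio $\sdp_r/\sdp<1$ can only decrease in this process, so the bounds hold for simple signed graphs.

\paragraph{The constant $8/9$.}
Here the extremal polynomial is a square, and the matching instances have correlation $1/2$ on $E^+$ and $0$ on $E^-$.

\begin{lemma}\label{lem:89}
The polynomial $(1+2x)^2/9$ is $8/9$-admissible for \MA{}. If $a_p\geq0$ and $\sum_pa_p\leq1$, then
\begin{equation}\label{eq:89}
1-a_0+\sum_p2^{-p}a_p\leq\frac54+\frac{a_1-a_0}{4}.
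\end{equation}
If also $\sum_p(-1/2)^pa_p\geq0$, then $a_1-a_0\leq1/3$.
\end{lemma}

\begin{lemma}\label{lem:macube}
For every $\epsilon>0$ there is a \MA{} instance with $\sdp(G)\leq(8/9+\epsilon)\rel(G)$.
\end{lemma}

\paragraph{Instances that need rank $\Omega(\epsilon^{-2}\log n)$.}
Since $\delta=0$, a single copy of the point set is enough.

\begin{lemma}\label{lem:marank}
For \MA{}, every $0<\epsilon\leq1/100$ and all sufficiently large $n$, we have $\Gamma(n,r)<1-\epsilon$ whenever $r\leq\ln n/(500\epsilon^2)$.
\end{lemma}

\paragraph{Instances on which low rank stalls at $8/9$.}
A Gaussian sample that has pairs with correlation $1/2$ also has pairs with correlation $-1/2$, so the exact constant needs a different construction. We use normalized Wishart matrices as vertices. They have nonnegative inner products because they are positive semidefinite. Nevertheless, all their low-dimensional linear images are close to Gaussian.

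\begin{lemma}\label{lem:clt}
Let $U\in\R^{m\times D}$ have independent standard Gaussian entries, and let $Z=(U^TU-mI)/\sqrt{2m}$. Let $L\in\R^r$ be any linear function of $Z$ with $\Ex\|L\|^2\leq1$. Then $L$ can be coupled with a centred Gaussian vector $Y$ of the same covariance so that
\[
\Ex\|L-Y\|\leq7r^{1/4}m^{-1/2}.
\]
\end{lemma}

The bound is useful for $r$ up to a small multiple of $m^2$. The instance has $\exp(\Oh_\epsilon(m^2))$ vertices, which gives a logarithmic range of ranks.

\begin{lemma}\label{lem:maplateau}
For \MA{} and every $\epsilon>0$ there is $c(\epsilon)>0$ such that, for all sufficiently large $n$, we have $\Gamma(n,r)\leq8/9+\epsilon$ whenever $r\leq c(\epsilon)\ln n$.
\end{lemma}

Appendix~\ref{app:props} assembles these lemmas into Propositions~\ref{prop:gap}--\ref{prop:rank}.

\section{Discussion}\label{sec:disc}
The edge-only relaxations of~\cite{SNS} keep the rounding guarantees of the full SDPs, but they do not keep their values. As upper bounds they can be larger by a factor approaching $9/8$ or $1/\gamma_k$, and never by more. The other feature of that method, memory independent of the accuracy, is not shared by dense feasible factorizations, whose width must grow like $\epsilon^{-2}\log\Delta$ for large $\Delta$.

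These are statements about particular relaxations and representations. They are not memory lower bounds for arbitrary algorithms, and they do not restrict the quality of a rounded partition. Our instances are weighted, and we fix $k$ and $\epsilon$ before letting $n$ grow.

\paragraph{Ranks proportional to $\log n$.}
We have not determined the limit of $\Gamma(n,\lfloor\beta\ln n\rfloor)$ for every $\beta$. For \MkC{} it equals $\gamma_k$ when $0<\beta\leq k/25$, and the loss has order $\beta^{-1/2}$ when $\beta$ is a large multiple of $k^2$. The exact curve between these ranges is open. For \MA{}, we do not know whether the limit equals $8/9$ for some fixed $\beta>0$.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:poly}}
We use the following standard form of random projection~\cite{JL,Ver}. Let $X$ be the Gram matrix of unit vectors $v_i$, let $\Xi$ be a standard Gaussian matrix with $q$ rows, and let $Y$ be the Gram matrix of the vectors $u_i=\Xi v_i/\|\Xi v_i\|$. There are absolute constants $c_0,C_0>0$ such that, for $\eta\in(0,1)$,
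\begin{equation}\label{eq:JL}
\Pr\bigl(|Y_{ij}-X_{ij}|>\eta\bigr)\leq C_0e^{-c_0\eta^2q}.
\end{equation}

\begin{proof}
Write $f[Y]$ for the matrix with entries $f(Y_{ij})$. By the Schur product theorem and admissibility, $f[Y]$ is feasible for the full SDP whenever $Y\succeq0$ has unit diagonal. Let $X$ attain $\rel(G)$. Comparing the contribution of each edge gives $\val(f[X])\geq\gamma\val(X)$, which is the first claim.

Now let $Y$ be the random projection of $X$. The rank of $f[Y]$ is at most $r_0=\sum_{p\leq\deg f}q^p$. Since $f$ is Lipschitz on $[-1,1]$, \eqref{eq:JL} gives $\Ex|f(Y_{ij})-f(X_{ij})|\leq\epsilon/2$ for some $q=q(f,\epsilon)$. Hence
\[
\Ex\val(f[Y])\geq\gamma\rel(G)-\epsilon W/2\geq(\gamma-\epsilon)\rel(G).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:JL}}
\begin{proof}
We treat both relaxations together, taking $\Delta=n$ for the full one. Let $X$ be optimal, put $\eta=\epsilon/14$, and project with the least $q\geq1$ such that $\Delta C_0e^{-c_0\eta^2q}\leq\eta$. Call a vertex $i$ bad if $|Y_{ij}-X_{ij}|>\eta$ for some constrained pair $ij$. Each vertex is bad with probability at most $\eta$.

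Replace the vectors of all bad vertices by one common unit vector orthogonal to $\R^q$. The new Gram matrix has entries at least $-\delta-\eta$ on constrained pairs, so~\eqref{eq:mix} turns it into a feasible matrix of rank at most $q+2$. This matrix differs from $X$ by at most $3\eta$ on an edge with no bad endpoint, and by at most $2$ on any edge. The expected loss is at most $7\eta W=\epsilon W/2\leq\epsilon\val(X)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample}}
Let $x,y,x_1,\dots,x_n$ be independent standard Gaussian vectors in $\R^D$. For a kernel $R$, let $\|R\|_1$ and $\|R\|_2$ be the $L^1$ and $L^2$ norms of $R(x,y)$, and define
\[
\|R\|_\square=\sup_{|f|,|g|\leq1}\Ex\,R(x,y)f(x)g(y),\qquad
\|R\|_{\square,n}=\max_{\alpha,\beta\in[-1,1]^n}\frac1{n^2}\sum_{i\neq j}R(x_i,x_j)\alpha_i\beta_j.
\]
Grothendieck's inequality holds with constant less than $2$ (see~\cite{Ver}). So for vectors $F_i,F_j'$ of norm at most $1$, in any dimension,
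\begin{equation}\label{eq:groth}
\Bigl|\frac1{n^2}\sum_{i\neq j}R(x_i,x_j)\ip{F_i}{F'_j}\Bigr|\leq2\|R\|_{\square,n}.
\end{equation}
We first prove a sampling estimate, following the argument of~\cite{RV}.

\begin{lemma}\label{lem:cut}
For every $R\in L^2$, we have $\Ex\|R\|_{\square,n}\leq4\|R\|_\square+16\|R\|_2/\sqrt n$.
\end{lemma}
\begin{proof}
A sum over $i\neq j$ is four times the average, over uniformly random $S\subseteq\{1,\dots,n\}$, of the sum over $i\in S$ and $j\notin S$. For fixed $S$ the two groups of points are independent, and adding rows or columns cannot decrease the maximum. Thus $\Ex\|R\|_{\square,n}\leq4\Ex T$, where $y_1,\dots,y_n$ is an independent sample and
\[
T=\max_{\beta\in[-1,1]^n}\frac1n\sum_i\Bigl|\frac1n\sum_jR(x_i,y_j)\beta_j\Bigr|.
\]
For a class $\mathcal G$ of functions and independent random signs $\varepsilon_i$, symmetrization and contraction~\cite{LT} give
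\begin{equation}\label{eq:sym}
\Ex\sup_{g\in\mathcal G}\frac1n\sum_i|g(x_i)|\leq\sup_{g\in\mathcal G}\Ex|g(x)|+2\,\Ex\sup_{g\in\mathcal G}\frac1n\sum_i\varepsilon_ig(x_i).
\end{equation}
Condition on the $y_j$ and apply this to the functions $\frac1n\sum_jR(\cdot,y_j)\beta_j$. Averaged over the $y_j$, the last term is
\[
\frac2n\sum_j\Ex\Bigl|\frac1n\sum_i\varepsilon_iR(x_i,y_j)\Bigr|\leq\frac{2\|R\|_2}{\sqrt n}.
\]
The other term equals $\sup_{|f|\leq1}\frac1n\sum_j|g_f(y_j)|$, where $g_f(y)=\Ex_xf(x)R(x,y)$. By~\eqref{eq:sym} again, its expectation is at most
\[
\|R\|_\square+2\,\Ex\Bigl|\frac1n\sum_j\varepsilon_jR(x,y_j)\Bigr|\leq\|R\|_\square+\frac{2\|R\|_2}{\sqrt n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
It suffices to obtain errors $\Oh(\eta)$, and we may assume $s+\eta<1$. Terms $o(1)$ refer to $n\to\infty$ with $s,t,\eta$ fixed.

\paragraph{Construction.}
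Put $\iota(u)=-\frac12\ln(1-u^2)$, and let
\[
\xi=\frac{\iota(s+\eta)-\iota(s)}3,\qquad D=\Bigl\lceil\frac{\ln n}{\iota(s)+2\xi}\Bigr\rceil.
\]
Fix $J\geq2$ with $\max\{s,t\}^{J+1}\leq\eta$. Let $h_p(x)$ be the vector of orthonormal Hermite polynomials of total degree $p$, so that $h_0=1$ and $h_1(x)=x$. The density of a $\rho$-correlated pair with respect to an independent pair is the Mehler kernel
\[
M(x,y)=e^{\iota(s)D}\exp\Bigl(\frac{2\rho\ip xy-\rho^2(\|x\|^2+\|y\|^2)}{2(1-\rho^2)}\Bigr)=\sum_{p\geq0}\rho^p\ip{h_p(x)}{h_p(y)}.
\]
Call $x$ typical if $|\|x\|^2-D|\leq D^{3/4}$. Let $K(x,y)=M(x,y)$ if $x$ and $y$ are typical and $|\ip xy-\rho D|\leq D^{3/4}$, and let $K(x,y)=0$ otherwise. Chebyshev's inequality gives $\|M-K\|_1=o(1)$. The formula for $M$ gives $\sup K\leq e^{(\iota(s)+\xi)D}=o(n)$ for large $n$.

Set $v_i=x_i/\|x_i\|$. Let $V$ consist of those $i$ for which $x_i$ is typical and $\ip{v_i}{v_j}\geq-s-\eta$ for all $j\leq n$. For $i,j\in V$ define
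\[
\omega_{ij}=\frac{K(x_i,x_j)}{n^2}\quad(i\neq j),\qquad [Q_p]_{ij}=\frac{\ip{h_p(x_i)}{h_p(x_j)}}{n^2}.
\]
With $\widehat F_p=\frac1n\sum_{i\in V}h_p(x_i)F_i^T$, we have $a_p(F)=\|\widehat F_p\|^2$ and $b_p=\ip{\widehat F_p}{\widehat F'_p}$. When applying~\eqref{eq:groth}, we set $F_i=F'_i=0$ for $i\notin V$.

\paragraph{Geometry of the sample.}
For $u\in(0,1)$, the cap $\{v:\ip v{v_j}\leq-u\}$ of the unit sphere lies in a ball of radius $\sqrt{1-u^2}$. By monotonicity of the surface area of convex bodies, its normalized measure is at most $e^{-\iota(u)(D-1)}$. Therefore
\[
\Pr(i\notin V)\leq o(1)+ne^{-(\iota(s)+3\xi)(D-1)}=o(1).
\]
Also $\Ex\|\frac1n\sum_{i\leq n}v_i\|^2=1/n$. So with probability $1-o(1)$ we have $|V|=(1-o(1))n$ and $\|\frac1n\sum_{i\in V}v_i\|=o(1)$. Together with the definitions of $V$ and $K$, this proves all of (a) except the estimate of the total weight.

\paragraph{Proof of (b).}
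The vector $h=(h_0,\dots,h_J)$ has $N\leq(D+1)^J$ coordinates. We have $\Ex\|h(x)\|^4\leq D^{\Oh(J)}$, and $\|h(x)\|^2\leq D^{\Oh(J)}$ for typical $x$. Hence
\[
\Ex\Bigl\|\frac1n\sum_{i\leq n}h(x_i)h(x_i)^T-I\Bigr\|^2\leq\frac{D^{\Oh(J)}}n=o(1).
\]
With probability $1-o(1)$, the empirical matrix here has operator norm at most $1+\eta$. Then, for every $F$,
\[
\sum_{p\leq J}\|\widehat F_p\|^2\leq\frac{1+\eta}n\sum_i\|F_i\|^2\leq1+\eta.
\]
In particular, the single column $F=\one$ satisfies
\begin{equation}\label{eq:const}
a_0(\one)=1-o(1),\qquad\sum_{p\geq1}a_p(\one)\leq\eta+o(1).
\end{equation}

Let $R(x,y)=K(x,y)-\sum_{p\leq J}\rho^p\ip{h_p(x)}{h_p(y)}$. The omitted part of the Mehler series has $L^2$ operator norm $s^{J+1}$. So $\|R\|_\square\leq\eta+o(1)$, while $\|R\|_2\leq\sqrt{\sup K}+\sqrt N=o(\sqrt n)$. By Lemma~\ref{lem:cut} and Markov's inequality, $\|R\|_{\square,n}\leq10\eta$ with probability at least $1/2$. The terms with $i=j$ contribute at most $n^{-2}\sum_{i\in V}\|h(x_i)\|^2=o(1)$ to $\sum_p\rho^pb_p$. Thus~\eqref{eq:groth} proves (b). Taking $F=F'=\one$ and using~\eqref{eq:const} completes (a).

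\paragraph{Kernels on subspaces.}
By adding zero columns, we may take $r$ to be the largest integer allowed in (c). Let $\mathcal N$ be an $\eta$-net of the ball of radius $2$ in $\R^{D\times r}$, with $\ln|\mathcal N|\leq rD\ln(5/\eta)$. This bound is of order $\log^2n$.

For $A\in\mathcal N$, let $M_A$ be the Mehler kernel with correlation $-t$ on the column space of $A$, evaluated at the projections of $x$ and $y$ to that space. Then
\[
M_A(x,y)=\sum_{p\geq0}(-t)^p\ip{\Pi_ph_p(x)}{h_p(y)}\geq0,\qquad\|M_A\|_2^2=(1-t^2)^{-\operatorname{rank}A}\leq n^{1/4}.
\]
Here $\Pi_p$ is the orthogonal projection onto the coefficient vectors of those degree-$p$ Hermite components that depend only on the projection of $x$. In particular $\Pi_0=1$, and $\Pi_1$ projects onto the column space of $A$.

Let $K_A=\min\{M_A,n^{1/3}\}$, so that $\|M_A-K_A\|_1\leq\|M_A\|_2^2/n^{1/3}\leq n^{-1/12}$. Define
\[
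R_A(x,y)=K_A(x,y)-\sum_{p\leq J}(-t)^p\ip{\Pi_ph_p(x)}{h_p(y)}
\]
when $x$ and $y$ are typical, and $R_A(x,y)=0$ otherwise. Uniformly in $A$, we have $|R_A|\leq2n^{1/3}$ and $\|R_A\|_\square\leq\eta+o(1)$. Lemma~\ref{lem:cut} gives $\Ex\|R_A\|_{\square,n}\leq5\eta$.

Changing one sample point changes $\|R_A\|_{\square,n}$ by at most $8n^{-2/3}$. By the bounded differences inequality~\cite{Ver},
\[
\Pr\bigl(\|R_A\|_{\square,n}>6\eta\bigr)\leq\exp(-\eta^2n^{1/3}/32).
\]
So with probability $1-o(1)$, we have $\|R_A\|_{\square,n}\leq6\eta$ for all $A\in\mathcal N$. The events required in this proof hold together with probability at least $1/2-o(1)$. Fix a sample for which they hold. As in (b), for all $A\in\mathcal N$ and all $F,F'$,
\begin{equation}\label{eq:sub}
\frac1{n^2}\sum_{\substack{i,j\in V\\i\neq j}}K_A(x_i,x_j)\ip{F_i}{F'_j}=\sum_{p\leq J}(-t)^p\ip{\Pi_p\widehat F_p}{\widehat F'_p}+\Oh(\eta).
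\end{equation}

\paragraph{Proof of (c).}
By~\eqref{eq:sub} with $F=F'=\one$ and by~\eqref{eq:const}, the nonnegative weights on the left of~\eqref{eq:sub} sum to $1+\Oh(\eta)$. Under the hypothesis of (c), the left side is therefore at least $-\delta-\Oh(\eta)$.

Choose $A\in\mathcal N$ within distance $\eta$ of $\widehat F_1$. Since $\Pi_1A=A$, we have $\|\Pi_1\widehat F_1-\widehat F_1\|\leq\eta$. So the terms $p=0,1$ on the right sum to $b_0-tb_1+\Oh(\eta)$. The other terms sum to at most $t^2\sum_p\|\widehat F_p\|\|\widehat F'_p\|\leq t^2(1+\eta)$, which proves~\eqref{eq:test1}. If $F'=F$, the odd terms are nonpositive and each even term is at most $t^pa_p(F)$, which proves~\eqref{eq:test2}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gamma}}
\begin{proof}
For even $p\geq2$ and $t\in[\delta,1]$, put
\[
\kappa_p(t)=\frac{1+\delta^{p-1}}{1+t^{p-1}},\qquad\ell_p(t)=(t-\delta)\frac{\delta+\delta^p}{t+t^p}=\delta\Bigl(1-\frac\delta t\Bigr)\kappa_p(t).
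\]
Let $\Lambda=\max_t\min_{p\in\{2,4,6\}}\ell_p(t)$. Then $\Lambda\leq\delta$, and $\gamma_k=1-\Lambda/(1+\delta)$ because $\delta/(1+\delta)=1/k$.

\paragraph{Locating the maximum.}
We find a maximizer $t_k$ and check that $\kappa=\min_{p\in\{2,4,6\}}\kappa_p(t_k)$ satisfies
\begin{equation}\label{eq:kappa}
\kappa\leq\kappa_p(t_k)\ \text{ for all even }p\geq2,\qquad\kappa\leq1-\delta^2.
\end{equation}
The derivative of $\ell_p$ has the sign of $\delta t^{-p}+p\delta/t-(p-1)$, which decreases in $t$. So each $\ell_p$ is unimodal.

For $k\geq6$, the peak of $\ell_2$ is at $t=1/(\sqrt k-1)$. Here $t\leq0.69$ and $\delta/t=1/(\sqrt k+1)\leq0.29$. Consequently
\[
\frac\delta t(1+t^3)\leq1-t^2\qquad\text{and}\qquad\frac\delta t\leq1-\delta.
\]
The first inequality says that $\kappa_2(t)\leq1/(1+t^3)$, which is at most $\kappa_p(t)$ for $p\geq4$. The second says that $\kappa_2(t)\leq1-\delta^2$. Thus $t_k=t$ is a maximizer, \eqref{eq:kappa} holds, and
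\[
1-\gamma_k=\frac{\delta(t-\delta)}{t(1+t)}=\frac1{(1+\sqrt k)^2}.
\]
Also $-k\ln(1-t^2)\leq kt^2/(1-t^2)=k/(k-2\sqrt k)<6$.

For the remaining cases we choose $t_k$ as follows.
\begin{itemize}
\item $t_3$ is the largest root of $12t^5-11t^3+1$. There $\ell_4=\ell_6$, $\ell_4'>0$ and $\ell_6'<0$.
\item $t_4$ is the positive root of $9t^4-4t^3-1$, which is the peak of $\ell_4$.
\item $t_5=3/4$. There $\ell_2=\ell_4$, $\ell_2'>0$ and $\ell_4'<0$.
\end{itemize}
The rounded values at these points are
\[
\begin{array}{c|c|ccc|cc|c}
k&t_k&\kappa_2&\kappa_4&\kappa_6&1/(1+t_k^7)&1-\delta^2&-k\ln(1-t_k^2)\\\hline
3&0.89457&0.792&0.656&0.656&0.686&0.750&4.8\\
4&0.73003&0.771&0.747&0.832&0.900&0.889&3.0\\
5&0.75000&0.714&0.714&0.809&0.882&0.938&4.1
\end{array}
\]
In each case the functions named in the list attain the minimum, so $t_k$ is a maximizer by unimodality. Since $\kappa_p(t)\geq1/(1+t^7)$ for $p\geq8$, the table also verifies~\eqref{eq:kappa}. Substitution in~\eqref{eq:gamma} gives~\eqref{eq:values}.

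\paragraph{Proof of (a).}
Let $\mathcal C$ be the simplex of vectors $(c_2,c_4,c_6)\geq0$ with $\sum_pc_p(\delta+\delta^p)=\Lambda$, and let
\[
\Phi(c,t)=t-\delta-\sum_pc_p(t+t^p).
\]
By the definition of $\Lambda$, for each $t\in[\delta,1]$ some vertex $c$ of $\mathcal C$ has $\Phi(c,t)\leq0$. The function $\Phi$ is affine in $c$ and concave in $t$. By the minimax theorem, a single $c\in\mathcal C$ has $\Phi(c,t)\leq0$ for all $t\in[\delta,1]$.

Set $f(x)=x+\sum_pc_p(x^p-x)$. Then $f(1)=1$, and the coefficients are nonnegative because $\sum_pc_p\leq\Lambda/\delta\leq1$. For $t\in[\delta,1]$ we have $f(-t)=-\delta-\Phi(c,t)\geq-\delta$. On $[-\delta,0]$ we have $f(x)\geq x$, and on $[0,1]$ we have $f\geq0$. Finally $f$ is convex, so for $x\in[-\delta,1)$,
\[
\frac{1-f(x)}{1-x}\geq\frac{1-f(-\delta)}{1+\delta}=\frac{1+\delta-\Lambda}{1+\delta}=\gamma_k.
\]

\paragraph{Proof of (b).}
Let $t=t_k$, $\lambda=\kappa\delta/t\in(0,1]$ and $\theta=\delta-\lambda t$. Then $\lambda(t-\delta)=\Lambda$. By~\eqref{eq:kappa}, we have $\delta^p-\lambda t^p\geq-\theta$ for even $p\geq2$, and $\theta\geq\delta^3$. If $T$ denotes the left side of~\eqref{eq:test2}, then
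\begin{align*}
\sum_p(-\delta)^pa_p-\lambda T&=(1-\lambda)a_0-\theta a_1+\sum_{p\geq2\text{ even}}(\delta^p-\lambda t^p)a_p-\sum_{p\geq3\text{ odd}}\delta^pa_p\\
&\geq-\theta(1+\eta).
\end{align*}
Since $T\geq-\delta-\eta$, we get $\sum_p(-\delta)^pa_p\geq-\lambda\delta-\theta-2\eta=-\delta+\Lambda-2\eta$, as required.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kcube}}
\begin{proof}
Fix a small $\eta>0$. Let $V=\{-1,1\}^D$ and $Y_{xy}=\ip xy/D$. Join $x$ and $y$ when $|Y_{xy}+\delta|\leq\eta$, with weight equal to the probability that a $(-\delta)$-correlated pair is $\{x,y\}$. For large $D$ the total weight is at least $1-\eta$. The matrix $Y^{(\eta)}$ of~\eqref{eq:mix} satisfies the constraints on edges, so $\rel(G)\geq1-\Oh(\eta)$.

Let the Gram matrix of $(F(x))_{x\in V}$ be feasible for the full SDP. Restoring the omitted pairs adds nonnegative terms to its value. By~\eqref{eq:noise}, the value is therefore at most $(1-\sum_p(-\delta)^pa_p)/(1+\delta)$. Feasibility gives $\sum_p(-t_k)^pa_p\geq-\delta$, which implies~\eqref{eq:test2} with no error term. Lemma~\ref{lem:gamma}(b) now gives $\sdp(G)\leq\gamma_k$.
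\end{proof}

\subsection{Proof of Lemma~\ref{lem:kplateau}}
\begin{proof}
Apply Lemma~\ref{lem:sample} with $s=\delta$, $\rho=-\delta$, $t=t_k$ and a small $\eta$. Give each unordered pair $ij$ the weight $2\omega_{ij}$. If $Y$ is the Gram matrix of the $v_i$, then $Y^{(\eta)}$ is feasible for the full SDP by part (a), and its value is $1-\Oh(\eta)$.

Let $FF^T$ be feasible with $F\in\R^{V\times r}$ and $r\leq(k\ln n)/25$. The bound on $t_k$ in Lemma~\ref{lem:gamma}(b) gives $(1-t_k^2)^{-r}\leq n^{1/4}$, so~\eqref{eq:test2} holds. By Lemmas~\ref{lem:sample}(b) and~\ref{lem:gamma}(b),
\[
\val(FF^T)\leq\frac1{1+\delta}\Bigl(1-\sum_p(-\delta)^pa_p(F)\Bigr)+\Oh(\eta)\leq\gamma_k+\Oh(\eta).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:krank}}
\begin{proof}
Let $s=10\epsilon$, so that $s<\delta$ and $s\leq1/150$. Apply Lemma~\ref{lem:sample} with $\rho=-s$, $t=2s$, a small $\eta<\delta-s$, and $n'=\lfloor n/2\rfloor$ in place of $n$. For large $n$, the bound on $r$ implies $(1-t^2)^{-r}\leq(n')^{1/4}$.

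The vertex set is $V\times\{+,-\}$. Join $(i,+)$ to $(j,-)$ with weight $2\omega_{ij}$, and join any two vertices on the same side with weight $(n')^{-2}$. If the rows of $F$ and $F'$ are the unit vectors assigned to the two sides, their Gram matrix $X$ satisfies
\begin{equation}\label{eq:two}
(1+\delta)\val(X)=3-2\sum_{i,j}\omega_{ij}\ip{F_i}{F'_j}-\frac{a_0(F)+a_0(F')}2+\Oh(\eta).
\end{equation}

\paragraph{Lower bound on $\sdp(G)$.}
Let $\mu=(\delta-s-\eta)/(1-s-\eta)\in[0,1/2]$, and assign to $(i,\pm)$ the vector $(\pm\sqrt\mu,\sqrt{1-\mu}\,v_i)$. All inner products are at least $-\mu-(1-\mu)(s+\eta)=-\delta$. On the edges between the sides they equal $-\delta+\Oh(\eta)$. Both $a_0(F)$ and $a_0(F')$ equal $\mu+\Oh(\eta)$. So~\eqref{eq:two} equals
\[
3+2\delta-\mu+\Oh(\eta)\geq3+\delta+s/2-\Oh(\eta).
\]

\paragraph{Upper bound on $\sdp_r(G)$.}
For a feasible solution of rank at most $r$, Lemma~\ref{lem:sample}(b) gives $\sum_{i,j}\omega_{ij}\ip{F_i}{F'_j}\geq b_0-sb_1-s^2-\Oh(\eta)$. Since $Q_0\succeq0$, we also have $a_0(F)+a_0(F')\geq-2b_0$. By~\eqref{eq:test1}, the quantity~\eqref{eq:two} is therefore at most
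\[
3-(b_0-2sb_1)+2s^2+\Oh(\eta)\leq3+\delta+6s^2+\Oh(\eta).
\]
Finally, $(3+\delta+6s^2)/(3+\delta+s/2)\leq1-0.13s<1-\epsilon$. Choosing $\eta$ small enough finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:89}}
\begin{proof}
The polynomial $f(x)=(1+2x)^2/9$ is nonnegative, has nonnegative coefficients, and satisfies
\[
f(x)-\frac89x=\frac{(1-2x)^2}9,\qquad1-f(x)=\frac{(8+4x)(1-x)}9.
\]
So it is $8/9$-admissible. Next, $\sum_{p\geq2}2^{-p}a_p\leq(1-a_0-a_1)/4$. This gives~\eqref{eq:89}, and it also gives $\sum_p(-1/2)^pa_p\leq\frac14-\frac34(a_1-a_0)$, which proves the last claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:macube}}
\begin{proof}
Fix $\eta\in(0,1/4)$, and let $V=\{-1,1\}^D$ and $Y_{xy}=\ip xy/D$. Let $E^+$ consist of the pairs with $|Y_{xy}-1/2|\leq\eta$, weighted by the law of a $1/2$-correlated pair. Let $E^-$ consist of the pairs with $|Y_{xy}|\leq\eta$, weighted by the law of an independent pair. For large $D$, the matrix $Y^{(\eta)}$ shows that $\rel(G)\geq3/2-\Oh(\eta)$.

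For a feasible solution of the full SDP, restoring the omitted pairs adds nonnegative terms. By~\eqref{eq:noise}, its value is at most the left side of~\eqref{eq:89}, and feasibility gives $\sum_p(-1/2)^pa_p\geq0$. Lemma~\ref{lem:89} yields $\sdp(G)\leq4/3$. The ratio is at most $8/9+\Oh(\eta)$ for small $\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:marank}}
\begin{proof}
Apply Lemma~\ref{lem:sample} with $\rho=s=5\epsilon\leq1/20$, $t=2s$ and a small $\eta$. The bound on $r$ implies $(1-t^2)^{-r}\leq n^{1/4}$. Give each unordered pair $ij$ an edge of weight $2\omega_{ij}$ in $E^+$ and an edge of weight $3/n^2$ in $E^-$. If $F$ has unit rows, then
\[
\val(FF^T)=\sum_{i,j}\omega_{ij}\ip{F_i}{F_j}+\frac32\bigl(1-a_0(F)\bigr)+\Oh(\eta).
\]
The matrix with entries $(\ip{v_i}{v_j}+s+\eta)/(1+s+\eta)$ is feasible. By part (a), its value is
\[
\frac{2s}{1+s}+\frac3{2(1+s)}+\Oh(\eta)=\frac32+\frac s{2(1+s)}+\Oh(\eta).
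\]
By part (b) and~\eqref{eq:test1}, a feasible solution of rank at most $r$ has value at most
\[
\frac32-\frac{a_0(F)-2sa_1(F)}2+s^2+\Oh(\eta)\leq\frac32+3s^2+\Oh(\eta).
\]
For $s\leq1/20$, the ratio of the two main terms is at most $1-0.21s<1-\epsilon$. Now take $\eta$ small enough.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:clt}}
\begin{proof}
For symmetric $A$ and $B$ we have $\Ex\ip AZ\ip BZ=\ip AB$. Take a singular value decomposition, rotate $\R^r$, and discard zero coordinates. We may then write $L_i=\sigma_i\zeta_i$, where $\zeta_i=\ip{A_i}Z$, the $A_i$ are at most $r$ orthonormal symmetric matrices, $\sigma_i>0$, and $\sum_i\sigma_i^2\leq1$.

\paragraph{Choice of vector fields.}
The matrix $S=\sum_iA_i^2\succeq0$ has trace at most $r$. Let $P$ project onto its eigenspaces with eigenvalue greater than $\sqrt r$, and let $P'=I-P$. Then $\operatorname{rank}P\leq\sqrt r$ and $P'SP'\preceq\sqrt r\,I$. Define
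\[
B_i=PA_iP+P'C_i,\qquad C_i=A_i(P'+2P).
\]
The symmetric part of $B_i$ is $A_i$, and $\|C_i\|\leq2$.

For fixed $j$, the linear map $A\mapsto A_jPAP$ has squared Hilbert--Schmidt norm $\|A_jP\|^2\|P\|^2\leq\sqrt r$. Since the $A_i$ are orthonormal, $\sum_i\|A_jPA_iP\|^2\leq\sqrt r$. For fixed $i$, we have $\sum_j\|A_jP'C_i\|^2=\Tr(C_i^TP'SP'C_i)\leq4\sqrt r$. Combining the two estimates gives
\begin{equation}\label{eq:B}
\sum_{i,j}\min\{\sigma_i,\sigma_j\}^2\|A_jB_i\|^2\leq2\sqrt r\sum_j\sigma_j^2+8\sqrt r\sum_i\sigma_i^2\leq10\sqrt r.
\end{equation}

\paragraph{Integration by parts.}
A standard Gaussian vector $u$ satisfies $\Ex[(u^TBu-\Tr B)\varphi(u)]=\Ex\ip{Bu}{\nabla\varphi(u)}$ for smooth $\varphi$ with derivatives of polynomial growth. Applying this with $B=B_i$ to each row $U_l$ of $U$ gives
\[
\Ex[\zeta_i\varphi(\zeta)]=\sum_j\Ex[\tau_{ij}\,\partial_j\varphi(\zeta)],\qquad\tau_{ij}=\frac1m\sum_{l=1}^mU_l^TA_jB_iU_l.
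\]
Here $\Ex\tau_{ij}=\Tr(A_jB_i)=I_{ij}$ and $\operatorname{Var}\tau_{ij}\leq2\|A_jB_i\|^2/m$.

\paragraph{Interpolation.}
Let $Y_i=\sigma_iy_i$, with $y$ standard Gaussian and independent of $U$. Let $g$ be smooth and $1$-Lipschitz, with bounded Hessian. For $\theta\in(0,1)$ put $L_\theta=\sqrt\theta L+\sqrt{1-\theta}\,Y$ and $H=\Ex_y\nabla^2g(L_\theta)$. Integration by parts in $U$ and in $y$ gives
\[
\frac{d}{d\theta}\Ex g(L_\theta)=\frac12\sum_{i,j}\sigma_i\sigma_j\,\Ex[(\tau_{ij}-I_{ij})H_{ij}].
\]
We also have $\sqrt{1-\theta}\,\sigma_iH_{ij}=\Ex_y[y_i\partial_jg(L_\theta)]$. By Bessel's inequality, $\sum_{i,j}\sigma_i^2H_{ij}^2\leq1/(1-\theta)$. As $H$ is symmetric,
\[
\sum_{i,j}\max\{\sigma_i,\sigma_j\}^2H_{ij}^2\leq\frac2{1-\theta}.
\]
Write $\sigma_i\sigma_j$ as the product of the minimum and the maximum, and apply Cauchy--Schwarz with~\eqref{eq:B}. This gives
\[
|\Ex g(L)-\Ex g(Y)|\leq\int_0^1\frac12\sqrt{\frac2{1-\theta}}\sqrt{\frac{20\sqrt r}m}\,d\theta=\sqrt{\frac{40\sqrt r}m}.
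\]
By smoothing, the bound holds for every $1$-Lipschitz $g$. Kantorovich--Rubinstein duality then provides the coupling.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:maplateau}}
\begin{proof}
Fix a small $\eta>0$. For an integer $m\geq1$, put $D=\lceil2m/\eta^2\rceil$.

\paragraph{Construction.}
Among the positive semidefinite $D\times D$ matrices of rank at most $m$ and norm $1$, let $V$ be a maximal set with pairwise distances greater than $\eta$. By~\cite[Lemma~3.1]{CP}, the $D\times D$ matrices of rank at most $m$ and norm $1$ have a $\nu$-net of size at most $(9/\nu)^{(2D+1)m}$ for each $\nu\in(0,1)$. Taking $\nu=\eta/2$ gives
\begin{equation}\label{eq:size}
|V|\leq(18/\eta)^{(2D+1)m}.
\end{equation}
For $U$ as in Lemma~\ref{lem:clt}, let $\pi(U)$ be the point of $V$ nearest to $U^TU/\|U^TU\|$, with ties broken in a fixed order. The weights on $E^+$ are the law of $\{\pi(U),\pi(U')\}$ when $U'$ is a $2^{-1/2}$-correlated copy of $U$. The weights on $E^-$ are its law when $U'$ is independent of $U$.

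\paragraph{Lower bound on $\sdp(G)$.}
The Gram matrix of $V$ is feasible, since positive semidefinite matrices have nonnegative inner products. Put $\phi(U)=U^TU/(D\sqrt m)$. The matrix $U^TU$ has mean $mI$. Its centred entries have Hermite degree $2$ and total variance $mD(D+1)$. So for $\rho$-correlated $U$ and $U'$,
\[
\Ex\ip{\phi(U)}{\phi(U')}=\rho^2+\frac{m+\rho^2}D\in[\rho^2,\rho^2+\eta^2].
\]
As $\phi(U)$ has rank at most $m$, we have $\Ex\|\phi(U)\|\geq\Ex\Tr\phi(U)/\sqrt m=1$. The case $\rho=1$ then gives $\Ex(\|\phi(U)\|-1)^2\leq\eta^2$. Hence $\pi(U)$ is within $2\eta$ of $\phi(U)$ in $L^2$, and $\Ex\ip{\pi(U)}{\pi(U')}=\rho^2+\Oh(\eta)$. It follows that $\sdp(G)\geq3/2-\Oh(\eta)$.

\paragraph{Upper bound on $\sdp_r(G)$.}
Given a feasible solution of rank at most $r$, let $F(U)\in\R^r$ be the unit vector assigned to $\pi(U)$. Then $F(OU)=F(U)$ for every orthogonal $m\times m$ matrix $O$, and each Hermite component of $F$ inherits this invariance. Taking $O=-I$ shows that the odd components vanish.

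The average of $(OU)_{li}(OU)_{l'j}$ over $O$ is $I_{ll'}(U^TU)_{ij}/m$. So the component $L$ of degree $2$, which has mean zero, is a linear function of $Z$. Let $a_p$ be the squared $L^2$ norm of the component of degree $2p$. By~\eqref{eq:noise}, the value of the solution is the left side of~\eqref{eq:89}. Also $a_1=\Ex\|L\|^2=\Ex\ip{F(U)}L$.

Let $\beta=7r^{1/4}m^{-1/2}$. Take the coupling of $L$ and $Y$ from Lemma~\ref{lem:clt}, and extend it to $U$ using the conditional law of $U$ given $L$. Define $\widetilde F(Y)=\Ex[F(U)\mid Y]$. Its values lie in the convex hull of the values of $F$, so they have norm at most $1$ and nonnegative pairwise inner products.

Let $\Sigma$ be the covariance of $Y$, and let $\widetilde a_p$ be the coefficients in~\eqref{eq:noise} for the function $y\mapsto\widetilde F(\Sigma^{1/2}y)$. Then $\sum_p(-1/2)^p\widetilde a_p\geq0$, and Lemma~\ref{lem:89} gives $\widetilde a_1-\widetilde a_0\leq1/3$. Conditioning preserves the mean, so $\widetilde a_0=a_0$. Since $\Sigma^{1/2}y$ has degree $1$ and squared $L^2$ norm $a_1$,
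\[
\frac{\widetilde a_1+a_1}2\geq\Ex\ip{\widetilde F(Y)}Y=\Ex\ip{F(U)}Y\geq a_1-\beta.
\]
Hence $a_1-a_0\leq1/3+2\beta$, and~\eqref{eq:89} gives $\sdp_r(G)\leq4/3+\beta/2$.

\paragraph{Choice of parameters.}
Take the largest $m$ for which the right side of~\eqref{eq:size} is at most $n$. For large $n$, we have $m^2\geq c'(\eta)\ln n$ for some $c'(\eta)>0$. If $r\leq\eta^4c'(\eta)\ln n$, then $\beta\leq7\eta$, and so $\sdp_r(G)/\sdp(G)\leq8/9+\Oh(\eta)$.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:gap}--\ref{prop:rank}}\label{app:props}
\begin{proof}
Let $\gamma$ be $\gamma_k$ or $8/9$, according to the problem. Lemmas~\ref{lem:gamma} and~\ref{lem:89} supply $\gamma$-admissible polynomials. So Lemma~\ref{lem:poly} gives $\sdp\geq\gamma\rel$, and Lemmas~\ref{lem:kcube} and~\ref{lem:macube} show that $\gamma$ cannot be increased. This proves Proposition~\ref{prop:gap}.

Since $\rel\geq\sdp$, Lemma~\ref{lem:poly} also gives $\liminf\Gamma(n,r)\geq\gamma$ whenever $r\to\infty$. Lemmas~\ref{lem:kplateau} and~\ref{lem:maplateau} give $\limsup\Gamma(n,r)\leq\gamma$ in the stated ranges. This proves Proposition~\ref{prop:plateau}.

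The upper bounds in Proposition~\ref{prop:rank} follow from Lemma~\ref{lem:JL} once $n,\Delta\geq2/\epsilon$. The lower bound in (a), with $c=1/2000$, follows from Lemmas~\ref{lem:krank} and~\ref{lem:marank}. For the lower bound in (b), take an instance from those lemmas with at most $\Delta+1$ vertices and $\sdp_r(G)<(1-\epsilon)\sdp(G)$. Join every nonadjacent pair by an edge whose weight is small enough to keep this inequality strict. The resulting graph is complete, so it has $\rel=\sdp$ and $\rel_r=\sdp_r$, and its maximum degree is at most $\Delta$.
\end{proof}

\end{document}
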